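\documentclass{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}

\newcommand{\F}[1]{\mathbf{F}_{#1}}
\newcommand{\G}[1]{\mathbf{G}_{#1}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\go}{\mathsf{go}}
\newcommand{\pad}{\mathsf{pad}}
\newcommand{\val}{\mathit{val}}
\newcommand{\Qh}{Q_{\mathrm{halt}}}
\newcommand{\Qa}{Q_{\mathrm{acc}}}
\allowdisplaybreaks

\begin{document}
\title{The Decidability Frontier for\\ Unbounded Fragments of Probabilistic CTL}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle
\pagestyle{plain}

\begin{abstract}
K\v{r}et\'insk\'y and Rotar defined fragments of probabilistic CTL by
restricting disjunction and the thresholds on the unbounded future- and
globally-operators. For every fragment that their notation describes, we
determine whether satisfiability and finite satisfiability are decidable. Both
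problems are undecidable even without disjunction. With disjunction, both are
undecidable even if the globally-operator has only the constraint $=1$. In these
two cases, satisfiability is $\Sigma^1_1$-complete and finite satisfiability is
$\Sigma^0_1$-complete. In contrast, both problems are solvable in polynomial time
if there is no disjunction and the future-operator has only the constraint $=1$.
\end{abstract}

\section{Introduction}

Probabilistic CTL (PCTL) \cite{HS,HJ} specifies properties of Markov chains by
bounding the probabilities of temporal events. For instance,
$\G{\geq 0.9}\F{=1}\mathit{done}$ requires that, on at least 90\% of the runs,
every visited state leads to $\mathit{done}$ almost surely. The
\emph{satisfiability problem} asks whether a formula holds in some countable
Markov chain, and the \emph{finite satisfiability problem} asks for a finite one.

We study these problems for formulae in negation normal form whose only temporal
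operators are the step-unbounded $\F{}$ (``future'') and $\G{}$ (``globally''),
with lower bounds on probabilities. Two works are closest to ours. Firstly,
K\v{r}et\'insk\'y and Rotar \cite{KR} name a fragment by the constructs that it
allows besides literals and conjunction. The subscript $q$ permits all thresholds,
the subscript $1$ permits only $=1$, and $\F{q/1}$ is restricted to $=1$ only
inside $\G{}$. They prove several fragments decidable and pose two problems:
finite and general satisfiability for $\F q,\G1,\vee$, and general satisfiability
for $\G q(\F q,\G q,\vee)$, where the outermost operator is $\G{}$. Secondly,
Chodil and Ku\v{c}era \cite{CK25} prove that for the largest fragment,
$\F q,\G q,\vee$, satisfiability is $\Sigma^1_1$-hard and finite satisfiability is
$\Sigma^0_1$-hard. We locate the border between these results.

\textbf{Our contribution} consists of the following.
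\begin{itemize}
\item We decide the fragment $\F1,\G q$ in polynomial time and give models of
linear size.
\item We strengthen the lower bounds of \cite{CK25} to each of the fragments
$\F{q/1},\G q$ and $\F q,\G1,\vee$ and $\F1,\G q,\vee$. The first has no
disjunction, and temporal depth three suffices there. The second answers the first
problem of \cite{KR}.
\item We show that general satisfiability is undecidable already for
$\G1(\F q,\G q)$ and for $\G1(\F1,\G q,\vee)$. Each of these results answers the
second problem of \cite{KR}.
\item Together with the decidability results of \cite{KR}, this settles the
decidability of both problems for all fragments in their notation
(Theorem~\ref{thm:main}).
\end{itemize}

All lower bounds pass through one problem that involves no logic. It asks for an
absorbing Markov chain in which a state may enter an absorbing state only if its
own absorption probabilities satisfy given linear inequalities. The longer proofs
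are sketched in the main text and given in full in the Appendix.

\subsection{Further related work}

For \emph{qualitative} PCTL, with thresholds $0$ and $1$ only, both problems are
EXPTIME-complete \cite{BFKK}. Decidability is also known for step-bounded
operators \cite{ChK} and for models of a given size \cite{BFS}. Chodil and
Ku\v{c}era \cite{CK21} decide finite satisfiability for ``progressive'' fragments,
which are cut out by finer conditions on nesting than those considered here. They
were also the first to prove finite satisfiability of full PCTL undecidable
\cite{CK24}.

A formula sees the successors of a state only through averages. The idea of
overcoming this by representing counter values as \emph{extreme points} of a convex
set is due to \cite{CK24,CK25}, and we use it too. Our extreme points lie on a
parabola, as in Monniaux's work on polyhedral invariants \cite{Mon19,Mon26}.
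Counter machines have recently been encoded into linear constraint loops as well
\cite{KO}. Our proofs do not rely on the results of these five papers.

\section{Preliminaries}

\subsection{Markov chains}

A \emph{Markov chain} $M=(S,P,s_0,L)$ has a countable state set $S$, a stochastic
matrix $P$, an initial state $s_0$, and a labelling $L$ of states by sets of atomic
propositions. A \emph{transition} is a pair with $P(s,t)>0$, and then $t$ is a
\emph{successor} of $s$. Paths and runs follow transitions. We write $\pr_s$ for
the usual measure on runs from $s$. A state $s$ is \emph{absorbing} if $P(s,s)=1$.
We use the strong Markov property without comment.

\subsection{Probabilistic Computation Tree Logic}

\begin{definition}[PCTL$(\F{},\G{})$]
Formulae are generated by
\[
\Phi::=a\mid\neg a\mid\Phi\wedge\Phi\mid\Phi\vee\Phi\mid
\F{\rhd q}\Phi\mid\G{\rhd q}\Phi,
\]
where ${\rhd}\in\{\geq,>\}$ and $q\in[0,1]$ is rational. The trivial constraints
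$\geq0$ and $>1$ are excluded, and $\geq1$ is written $=1$. The event $\F{}\psi$
(resp.\ $\G{}\psi$) consists of the runs on which some (resp.\ every) state
satisfies $\psi$, the first state included. We put $s\models\F{\rhd q}\psi$ iff
$\pr_s(\F{}\psi)\rhd q$, and likewise for $\G{}$. The chain $M$ is a \emph{model}
of $\phi$ if $s_0\models\phi$.
\end{definition}

Note that $\G{=1}\psi$ holds iff all reachable states satisfy $\psi$. It implies
$\G{\rhd q}\psi$, which in turn implies $\psi$. Replacing a subformula by a stronger
one makes the whole formula stronger.

\begin{definition}[Fragments]
A \emph{list} contains at most one of $\F1,\F{q/1},\F q$, at most one of
$\G1,\G q$, and possibly $\vee$. It denotes the formulae built from literals,
$\wedge$ and the listed constructs. The subscript $q$ allows every constraint, and
$1$ allows only $=1$. The operator $\F{q/1}$ has the constraint $=1$ in the scope
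of a $\G{}$ and any constraint elsewhere. If a list allows the operator $\G x$,
where $x$ is $1$ or $q$, then $\G x(\mathit{list})$ denotes those of its formulae
whose outermost operator is $\G x$. A \emph{fragment} is a set of formulae of one
of these two kinds.
\end{definition}

We use the following known results.

\begin{theorem}[\cite{KR}]\label{thm:KR}
Finite satisfiability is decidable for $\G q(\F q,\G q,\vee)$. In each of the three
fragments $\F q,\G1$ and $\F{q/1},\G1,\vee$ and $\G1(\F q,\G1,\vee)$,
satisfiability is decidable and every satisfiable formula has a finite model.
\end{theorem}

Whether a formula has a model with at most $n$ states is decidable, by a reduction
to the theory of the reals (see \cite{BFS,CK21}). Hence finite satisfiability is in
$\Sigma^0_1$. General satisfiability is in $\Sigma^1_1$: we quantify existentially
over a chain on $\N$ and over a set of states for each subformula. The semantic
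clauses are then arithmetical, because a reachability probability is a supremum of
finite sums.

\section{Results}

Our main theorem is the following classification. Table~\ref{tab} lists the
fragments on its borders.

\begin{theorem}\label{thm:main}
Let $\mathcal L$ be a fragment.
\begin{enumerate}
\item Finite satisfiability for $\mathcal L$ is $\Sigma^0_1$-complete if
$\mathcal L$ contains one of
\begin{equation}\label{eq:three}
\F{q/1},\G q\qquad\qquad\F q,\G1,\vee\qquad\qquad\F1,\G q,\vee,
\end{equation}
and it is decidable otherwise.
\item General satisfiability for $\mathcal L$ is undecidable if $\mathcal L$
contains one of the fragments \eqref{eq:three} or one of
\begin{equation}\label{eq:two}
\G1(\F q,\G q)\qquad\qquad\G1(\F1,\G q,\vee).
\end{equation}
Otherwise it is decidable, and every satisfiable formula of $\mathcal L$ has a
finite model.
\item Whenever general satisfiability is undecidable, it is $\Sigma^1_1$-complete,
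except possibly for $\mathcal L=\G1(\F1,\G q,\vee)$.
\end{enumerate}
\end{theorem}

\begin{table}
\centering
\renewcommand{\arraystretch}{1.15}
\setlength{\tabcolsep}{5pt}
\begin{tabular}{llll}
\hline
Fragment & Finite & General & Source\\
\hline
$\F{q/1},\G q$ & $\Sigma^0_1$-complete & $\Sigma^1_1$-complete & Sec.~\ref{ss:nodisj}\\
$\F q,\G1,\vee$ & $\Sigma^0_1$-complete & $\Sigma^1_1$-complete & Sec.~\ref{ss:disj}\\
$\F1,\G q,\vee$ & $\Sigma^0_1$-complete & $\Sigma^1_1$-complete & Sec.~\ref{ss:disj}\\
\hline
$\G1(\F q,\G q)$ & decidable \cite{KR} & $\Sigma^1_1$-complete & Sec.~\ref{ss:g}\\
$\G q(\F1,\G q,\vee)$ & decidable \cite{KR} & $\Sigma^1_1$-complete & Sec.~\ref{ss:g}\\
$\G1(\F1,\G q,\vee)$ & decidable \cite{KR} & undecidable & Sec.~\ref{ss:g}\\
\hline
$\F1,\G q$ & in P & in P & Sec.~\ref{ss:poly}\\
$\G q,\vee$ & decidable & decidable & Sec.~\ref{ss:all}\\
$\F q,\G1$ & decidable & decidable & \cite{KR}\\
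$\F{q/1},\G1,\vee$ & decidable & decidable & \cite{KR}\\
$\G1(\F q,\G1,\vee)$ & decidable & decidable & \cite{KR}\\
\hline
\end{tabular}
\medskip
\caption{Finite and general satisfiability for the border fragments.}\label{tab}
\end{table}

We begin with the new decidable fragment. Section~\ref{ss:guard} introduces the
source of all lower bounds, which are derived in
Sections~\ref{ss:nodisj}--\ref{ss:g}. Section~\ref{ss:all} assembles the proof of
Theorem~\ref{thm:main}.

\subsection{Satisfiability for $\F1,\G q$}\label{ss:poly}

Here $\G{}$ carries arbitrary thresholds, but $\F{}$ is almost sure and there is no
disjunction. It turns out that the thresholds are irrelevant for satisfiability.

\begin{theorem}\label{thm:poly}
Satisfiability for $\F1,\G q$ is decidable in polynomial time. A satisfiable formula
$\phi$ of this fragment has a model with at most $2|\phi|$ states in which all
transitions have probability $1$.
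\end{theorem}

The \emph{nodes} of $\phi$ are $\phi$ itself and all occurrences of arguments of
$\F{}$. Let $\psi_v$ be the formula at node $v$. An occurrence of a subformula
\emph{belongs} to the innermost node that contains it or equals it. If
$\F{=1}\psi_u$ belongs to $v$, then $v$ is the \emph{parent} of $u$. A node is
\emph{recurrent} if it lies in the scope of a $\G{}$.

Let $N_v$ be the set of literals belonging to $v$. Let $A_v\subseteq N_v$ contain
those that occur in the scope of a $\G{}$ belonging to $v$. Write $v\prec u$ if
$N_v$ contains the negation of a literal of $A_u$.

\begin{proof}[of Theorem~\ref{thm:poly}]
We show that $\phi$ is satisfiable iff the following conditions hold. They can be
checked in polynomial time.
\begin{enumerate}
\item[(i)] No $N_v$ contains two complementary literals.
\item[(ii)] If $v\prec u$, then $v$ is not recurrent.
\item[(iii)] The graph with edges from parents to children, and from $v$ to $u$ for
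$v\prec u$, is acyclic.
\end{enumerate}

\emph{Necessity.} Since $\G{\rhd q}\chi$ implies $\chi$, the formula $\psi_v$ implies
every subformula belonging to $v$. It also implies $\G{>0}\ell$ for all
$\ell\in A_v$. Moreover, by structural induction, every formula of the fragment
implies $\F{=1}\ell$ for each literal $\ell$ that occurs in it.

Take a model of $\phi$. Put $t_v=0$ for the root. For any other node $v$, let $t_v$
be the first time, not earlier than the time of its parent, at which $\psi_v$ holds.
These stopping times are almost surely finite, which gives (i).

Let $v\prec u$ because of $\ell\in A_u$. The event $t_v\geq t_u$ is determined by the
run up to time $t_u$. If it had positive probability, then on some run in this event
$\ell$ would hold from time $t_u$ on. This is impossible, as $\ell$ fails at time
$t_v$. So $t_v<t_u$ almost surely. Every cycle of the graph would contain a
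$\prec$-edge, so (iii) follows.

Suppose in addition that $v$ lies in the scope of an occurrence $\G{\rhd q}\chi$,
which belongs to a node $w$. Almost surely $t_w\leq t_v<t_u$, and with positive
probability $\chi$ holds from time $t_w$ on. Hence some state satisfies both $\chi$
and $\psi_u$. But $\chi$ implies $\F{=1}\neg\ell$ and $\psi_u$ implies $\G{>0}\ell$.
This contradiction gives (ii).

\emph{Sufficiency.} Let $v_1,\dots,v_k$ be a topological order of the graph. Build a
path whose $j$th state satisfies the literals of
$N_{v_j}\cup A_{v_1}\cup\dots\cup A_{v_j}$. These sets are consistent by (i), by the
choice of the order, and because $A_v\subseteq N_v$. Put $A=\bigcup_uA_u$. Let the
path lead into a cycle that has, for each recurrent $v$, a state satisfying
$N_v\cup A$. These sets are consistent by (ii). If there is no recurrent node, the
cycle is a single state satisfying $A$. Each node thus has a state on the path, and
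each recurrent node has a second state on the cycle.

We claim that an occurrence $\chi$ belonging to $v$ holds at the states of $v$. If
$\chi$ is in the scope of a $\G{}$ belonging to $v$, we claim further that it holds
at all states from the first state of $v$ on. We use structural induction. Literals,
conjunctions and $\G{}$-formulae are immediate. Let $\chi=\F{=1}\psi_u$. If $u$ is
recurrent, then $\chi$ holds everywhere, since $\psi_u$ holds on the cycle.
Otherwise $\chi$ is in the scope of no $\G{}$ and $v$ is not recurrent. Then it
suffices that the state of $u$ follows the only state of $v$. Since $v_1$ is the
root, the first state satisfies $\phi$. \qed
\end{proof}

\subsection{Guarded chains}\label{ss:guard}

\begin{definition}
A \emph{guard system} consists of a finite set $I$ of at least two \emph{exits} and a
finite set $E$ indexing inequalities $c_e\cdot h\rhd_e0$, where $c_e\in\mathbb Q^I$
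and ${\rhd_e}\in\{\geq,>\}$. The set $E$ is partitioned into possibly empty
\emph{guards} $C_i$, $i\in I$.

Consider an unlabelled Markov chain in which the exits are absorbing states. All other
states, including $s_0$, are called \emph{inner}. Let $h_i(s)$ be the probability of
reaching $i$ from $s$. The chain is \emph{guarded} if, whenever an inner state $s$ has
a transition to an exit $i$, the vector $h(s)$ satisfies all inequalities of $C_i$. It
is \emph{proper} if $\sum_ih_i(s)=1$ and $\max_ih_i(s)<1$ for all inner $s$.
\end{definition}

We always scale the inequalities so that $|c_{e,i}|\leq\frac14$, and we put
$\alpha_{e,i}=\frac12-c_{e,i}\in[\frac14,\frac34]$. For every distribution $h$ on $I$,
\begin{equation}\label{eq:alpha}
\textstyle\sum_ih_i(1-\alpha_{e,i})=\frac12+c_e\cdot h.
\end{equation}

We simulate machines with one register and affine instructions, in the style of
\cite{Conway}. A \emph{machine} has a finite set $Q$ of control states, subsets $\Qh$
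and $\Qa$, an initial configuration $(q_0,n_0)\in Q\times\N$, and finitely many
instructions $(q,u,v,q')$. Here $q\notin\Qh$ and $q'\neq q$, and $u,v$ are polynomials
$aX+b$ with integers $0\leq b<a\leq3$. The instruction allows the steps
$(q,u(k))\to(q',v(k))$ for all $k\in\N$. A computation is \emph{successful} if it ends
in $\Qh$, or if it is infinite and visits $\Qa$ infinitely often.

Two counters $m,m'$ can be stored as $2^m3^{m'}$. The pairs $(u,v)=(X,aX)$ and
$(aX,X)$ then increment and decrement, and $(aX+b,aX+b)$ with $b>0$ tests for zero. The
pair $(X,X)$ serves to avoid $q'=q$. So the existence of a successful computation is:
\begin{itemize}
\item $\Sigma^1_1$-hard for machines with $\Qh=\emptyset$, as is the existence of a
recurring computation of a nondeterministic two-counter machine \cite{AH};
\item $\Sigma^0_1$-hard for machines with $\Qa=\emptyset$, even if $n_0$ is the only
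input \cite{Minsky}.
\end{itemize}

\begin{proposition}\label{prop:machine}
From a machine one can compute a guard system and a rational distribution $p$ on its
exits, with all $p_i>0$, such that the following holds.
\begin{enumerate}
\item[(a)] A successful computation yields a proper guarded chain with $h(s_0)=p$. The
chain is finite if the computation is finite.
\item[(b)] If some guarded chain has $h_i(s_0)>0$ for all $i$, then the machine has a
successful computation.
\end{enumerate}
Changing $n_0$ changes only the coefficients $c_{e,i}$.
\end{proposition}

\begin{proof}[sketch; see Appendix~\ref{app:machine}]
Differences of exit probabilities serve as real variables. A group of variables can
change only at states that have a transition to one of its exits. Its value anywhere is
therefore a nonnegative combination of values that satisfy a guard. We store a number
$n$ as a multiple of $(1,n,n^2)$, so that instructions become linear maps. A countdown
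ensures that all vectors in such a combination have nonnegative variance, and variance
zero only at integers. Hence a stored number splits only into copies of itself. A
further variable, which doubles at every non-accepting step, enforces success. \qed
\end{proof}

For one fragment we need strict inequalities. A \emph{probabilistic automaton} has
rational stochastic matrices $T_\sigma$ indexed by the letters of a finite alphabet, a
rational initial distribution $\pi$, and a $0/1$-vector $f$. It is \emph{nonempty} if
$\pi T_wf>\frac12$ for some word $w$, where $T_w$ is the product of the matrices along
$w$. Nonemptiness is undecidable \cite{Paz,GO}.

\begin{proposition}\label{prop:strict}
From a probabilistic automaton one can compute a guard system with an exit $\go$ and
with strict inequalities only, such that the following holds. If the automaton is
nonempty, then some finite proper guarded chain has $h_\go(s_0)>0$. If it is empty, then
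no guarded chain has $h_\go(s_0)>0$.
\end{proposition}

The proof is in Appendix~\ref{app:strict}.

\subsection{Satisfiability for $\F{q/1},\G q$}\label{ss:nodisj}

This fragment differs from that of Section~\ref{ss:poly} only in allowing thresholds on
those $\F{}$ that are outside every $\G{}$.

\begin{theorem}\label{thm:nodisj}
For $\F{q/1},\G q$, satisfiability is $\Sigma^1_1$-hard and finite satisfiability is
$\Sigma^0_1$-hard, already at temporal depth three.
\end{theorem}

Fix a guard system and a rational distribution $p$ with all $p_i>0$. We use propositions
$d_i$ for $i\in I$ and $b_e$ for $e\in E$. Let $d_{\neq i}$ abbreviate
$\bigvee_{j\neq i}d_j$. Its negation $\neg d_{\neq i}$ stands for the conjunction
$\bigwedge_{j\neq i}\neg d_j$. Define
\begin{align*}
\kappa_i&:=\G{=1}(d_i\wedge\neg d_{\neq i})\wedge
 \bigwedge_{e\in E}\F{\geq\alpha_{e,i}}b_e,\\
\gamma_i&:=\G{>0}\neg d_i\wedge\bigwedge_{e\in C_i}\G{\rhd_e1/2}\neg b_e,\\
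\phi&:=\bigwedge_{i\in I}\big(\F{\geq p_i}\kappa_i\wedge
 \G{\geq1-p_i}\F{=1}\gamma_i\big).
\end{align*}
Intuitively, $\kappa_i$ marks exit $i$ and $\gamma_i$ expresses its guard. The thresholds
in $\phi$ leave no slack, so $\F{=1}\gamma_i$ must hold at every state that can still
avoid exit $i$. Once the exit is taken, $\gamma_i$ is false forever. The last state before
the exit must therefore satisfy $\gamma_i$. In this way we obtain a case distinction
without using disjunction.

\begin{lemma}\label{lem:complete}
A proper guarded chain with $h(s_0)=p$ yields a model $M^+$ of $\phi$, which is finite if
the chain is finite.
\end{lemma}

\begin{proof}
Inner states get the empty label, and exit $i$ gets $\{d_i\}$. We replace the self-loop of
$i$ by transitions to new states $(i,B)$ for $B\subseteq E$. The set $B$ is drawn by
including each $e$ independently with probability $\alpha_{e,i}$. The state $(i,B)$ is
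labelled by $d_i$, by $b_e$ for $e\in B$, and by $b'_e$ for $e\notin B$. The propositions
$b'_e$ are used only in Section~\ref{ss:disj}. From $(i,B)$ the chain moves to an
absorbing state $[i,B]$, which has the same label without the propositions $b_e$.

Exit $i$ satisfies $\kappa_i$, so $s_0\models\F{\geq p_i}\kappa_i$. By \eqref{eq:alpha},
every inner $s$ has $\pr_s(\G{}\neg b_e)=\frac12+c_e\cdot h(s)$. Also $h_i(s)<1$. Thus
every inner state with a transition to $i$ satisfies $\gamma_i$. So does every $[j,B]$
with $j\neq i$. It follows that $\F{=1}\gamma_i$ holds at all states not labelled $d_i$.
The runs that stay among these states have probability $1-p_i$. \qed
\end{proof}

\begin{lemma}\label{lem:sound}
If $\phi$ is satisfiable, then some guarded chain has $h(s_0)=p$.
\end{lemma}

\begin{proof}
Take a model in which all states are reachable. Let $D_i$ be the event that
$d_i\wedge\neg d_{\neq i}$ holds from some point on, and put $h_i(s)=\pr_s(D_i)$. Call $s$
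\emph{$i$-committed} if $h_i(s)=1$, and \emph{open} if it is committed to no $i$.
Successors of $i$-committed states are $i$-committed, and every state satisfying
$\kappa_i$ is $i$-committed. The events $D_i$ are disjoint and $\sum_ip_i=1$. Hence
$h(s_0)=p$, the state $s_0$ is open, and almost every run visits a state satisfying some
$\kappa_i$.

Let $s$ be open. A path from $s_0$ to $s$ has only open states. So almost every run from
$s$ also visits a state satisfying some $\kappa_i$. The first such state satisfies
$\kappa_i$ with probability $h_i(s)$. By \eqref{eq:alpha},
\[
\textstyle\pr_s(\G{}\neg b_e)\leq\sum_ih_i(s)(1-\alpha_{e,i})=\frac12+c_e\cdot h(s).
\]
Consequently, if $s\models\gamma_i$, then $h(s)$ satisfies $C_i$.

An $i$-committed state violates $\G{>0}\neg d_i$, and so do all states reachable from it.
It therefore violates $\F{=1}\gamma_i$. Thus almost no run of $D_i$ lies in the event
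$\G{}\F{=1}\gamma_i$. This event has probability at least $1-p_i$, so it contains almost
every run outside $D_i$. An open state $s$ is visited with positive probability by runs
outside $D_i$, whence $s\models\F{=1}\gamma_i$. If $s$ has an $i$-committed successor,
this is possible only if $s\models\gamma_i$.

Now take the open states as inner states, and redirect all transitions into
$i$-committed states to exit $i$. A committed state is reached almost surely, so the exit
probabilities of the new chain are the numbers $h_i(s)$. By the last two paragraphs, the
chain is guarded. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:nodisj}]
Build $\phi$ from the output of Proposition~\ref{prop:machine}. By the two lemmas, $\phi$
is satisfiable iff the machine has a successful computation. If $\Qa=\emptyset$, every
successful computation is finite. In that case $\phi$ is satisfiable iff it is finitely
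satisfiable. \qed
\end{proof}

\subsection{Satisfiability for $\F q,\G1,\vee$ and $\F1,\G q,\vee$}\label{ss:disj}

With disjunction, the thresholds of $\phi$ can all be moved to either one of the two
operators.

\begin{theorem}\label{thm:disj}
For each of $\F q,\G1,\vee$ and $\F1,\G q,\vee$, satisfiability is $\Sigma^1_1$-hard and
finite satisfiability is $\Sigma^0_1$-hard.
\end{theorem}

\begin{proof}
It suffices to find, in each fragment, a formula that implies $\phi$ and holds in $M^+$.
The proof of Theorem~\ref{thm:nodisj} then applies to that formula.

\emph{The fragment $\F1,\G q,\vee$.} For every propositional formula $x$,
\begin{equation}\label{eq:elimF}
\F{=1}(\psi\vee x)\wedge\G{\geq q}\neg x\quad\text{implies}\quad\F{\geq q}\psi.
\end{equation}
Replace each quantitative $\F{}$ in $\phi$ by the left-hand side. Take $x=b'_e$ for
$\F{\geq\alpha_{e,i}}b_e$, and $x=d_{\neq i}$ for $\F{\geq p_i}\kappa_i$. In $M^+$, each
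successor of exit $i$ satisfies $b_e$ or $b'_e$, and $b'_e$ is avoided forever with
probability $\alpha_{e,i}$. So exit $i$ satisfies the new $\kappa_i$. From $s_0$, an exit
is reached almost surely, and $d_{\neq i}$ is avoided with probability $p_i$. Hence $M^+$
satisfies the new formula.

\emph{The fragment $\F q,\G1,\vee$.} For every literal $x$,
\begin{equation}\label{eq:elimG}
\G{=1}\psi\vee\big(\G{=1}(\psi\vee\G{=1}\neg x)\wedge\F{\rhd q}\G{=1}x\big)
\quad\text{implies}\quad\G{\rhd q}\psi.
\end{equation}
Indeed, a run that visits a state satisfying $\G{=1}x$ cannot visit one satisfying
$\G{=1}\neg x$. Replace each $\G{}$ of $\phi$ that has a constraint other than $=1$ by the
left-hand side. Take $x=b'_e$ for $\G{\rhd_e1/2}\neg b_e$, and $x=\neg d_i$ for
$\G{>0}\neg d_i$ and for $\G{\geq1-p_i}\F{=1}\gamma_i$.

In $M^+$, the proposition $b_e$ implies $\G{=1}\neg b'_e$, and $d_i$ implies $\G{=1}d_i$.
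For inner $s$ we have
\[
\textstyle\pr_s(\F{}\G{=1}b'_e)=\frac12+c_e\cdot h(s)\quad\text{and}\quad
\pr_s(\F{}\G{=1}\neg d_i)=1-h_i(s).
\]
So inner states with a transition to $i$ satisfy the new $\gamma_i$, by the second
disjuncts in \eqref{eq:elimG}. The states $[j,B]$ with $j\neq i$ satisfy it by the first
disjuncts. As before, the new $\F{=1}\gamma_i$ holds at all states not labelled $d_i$.
Hence $s_0$ satisfies the replacement of $\G{\geq1-p_i}\F{=1}\gamma_i$, by its second
disjunct. \qed
\end{proof}

In \cite[Sec.~3.6]{KR} it is asked whether a model of a quantitative formula can be
obtained from a model of its qualitative version by adjusting the probabilities. For
finite models this fails in a strong sense.

\begin{corollary}
Each of the fragments \eqref{eq:three} contains a family of formulae that differ only in
their thresholds and for which both satisfiability problems are undecidable. For the
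finitely satisfiable members, the size of a smallest model is not bounded by any
computable function of the thresholds.
\end{corollary}

\begin{proof}
Fix a machine with $\Qa=\emptyset$ whose halting on input $n_0$ is undecidable. By
Proposition~\ref{prop:machine}, the input affects only the thresholds $\alpha_{e,i}$. A
computable bound on the size of models would make finite satisfiability decidable. \qed
\end{proof}

\subsection{Satisfiability for $\G{}$-formulae}\label{ss:g}

For $\G{}$-formulae, finite satisfiability is decidable by Theorem~\ref{thm:KR}. General
satisfiability behaves differently.

\begin{theorem}\label{thm:g}
General satisfiability is
\begin{enumerate}
\item[(a)] $\Sigma^1_1$-hard for $\G q(\F1,\G q,\vee)$,
\item[(b)] $\Sigma^1_1$-hard for $\G1(\F q,\G q)$, and
\item[(c)] undecidable for $\G1(\F1,\G q,\vee)$.
\end{enumerate}
\end{theorem}

\begin{proof}[sketch; see Appendices~\ref{app:ga}--\ref{app:gc}]
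An infinite path can be followed forever with positive probability even if it can be left
again and again. For (a), we let such a path leak into a model of a formula from
Theorem~\ref{thm:disj}. For (b) and (c), the outer $\G{=1}$ forces the initial situation to
remain reachable from everywhere. So we replace the absorbing states of $M^+$ by infinite
paths that leak back to $s_0$. In (b), they leak with probability exactly $\frac12$, and
the thresholds account for this. In (c), the leak is small and is tolerated by the strict
inequalities of Proposition~\ref{prop:strict}. \qed
\end{proof}

\begin{remark}
For the larger fragment $\G q(\F q,\G q,\vee)$, hardness can also be derived directly from
\cite{CK25}. The leaking path used for (a) shows that $\G{>0}\F{>0}\psi$ is satisfiable iff
$\psi$ is. This argument does not work when the outer operator is $\G{=1}$.
\end{remark}

\subsection{Satisfiability for all fragments}\label{ss:all}

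\begin{proof}[of Theorem~\ref{thm:main}]
The lower bounds follow from Theorems~\ref{thm:nodisj}, \ref{thm:disj} and~\ref{thm:g}, and
the matching upper bounds were noted after Theorem~\ref{thm:KR}. We check that no case is
missing. First note that $\G q,\vee$ is decidable and has finite models. Indeed, if $s$
satisfies a formula without $\F{}$, then by induction so does an absorbing state with the
label of $s$.

Let $\mathcal L$ be given by a list that contains none of \eqref{eq:three}. If the list has
$\G q$, then $\mathcal L$ is contained in $\F1,\G q$ or in $\G q,\vee$. Otherwise the list
lacks one of $\vee$, $\F q$ and $\G1$, so $\mathcal L$ is contained in $\F q,\G1$ or in
$\F{q/1},\G1,\vee$. In all four cases, satisfiability is decidable and coincides with finite
satisfiability.

Now let $\mathcal L=\G x(\mathit{list})$. It contains none of \eqref{eq:three}, and finite
satisfiability is decidable by Theorem~\ref{thm:KR}. Under the outer $\G{}$, the operators
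$\F{q/1}$ and $\F1$ coincide. If the list lacks $\G q$, then $\mathcal L$ is contained in
$\G1(\F q,\G1,\vee)$. If it has $\G q$ and $\F q$, then Theorem~\ref{thm:g}(b) applies. If it
has $\G q$, $\F1$ and $\vee$, then (a) or (c) applies, depending on $x$. In the remaining
cases, $\mathcal L$ is contained in $\F1,\G q$ or in $\G q,\vee$. \qed
\end{proof}

\section{Discussion, Conclusion, and Future Work}

In \cite{KR}, the obstacle to decidability is described as a repeated choice: a disjunction
under $\G{=1}$ with quantitative alternatives and side constraints. Theorem~\ref{thm:disj}
shows that the fragment which can express this pattern is indeed undecidable.
Theorem~\ref{thm:nodisj} shows that the choice need not be written as a disjunction, since
tight thresholds can create it.

The classification also has a uniform reading: \emph{general satisfiability for a fragment
is decidable iff all its satisfiable formulae have finite models}. One direction is part of
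Theorem~\ref{thm:main}. For the other, observe that in every undecidable case the general
problem is strictly harder than the finite one.

We leave two questions open:
\begin{itemize}
\item What is the exact degree of undecidability of $\G1(\F1,\G q,\vee)$?
\item What happens if the constraint $>0$ is separated from the other thresholds? The
notation of \cite{KR} does not make this distinction, so Theorem~\ref{thm:main} does not
cover, for instance, disjunction-free formulae with arbitrary $\F{}$ and only $\G{>0}$ and
$\G{=1}$.
\end{itemize}

\appendix
\section{Full Proofs}

\subsection{Rule systems}

Both propositions of Section~\ref{ss:guard} use the following intermediate notion. Take
finitely many real variables, partitioned into nonempty \emph{registers}. A \emph{valuation}
$\nu$ assigns a real to each variable, and $\nu(R)$ is its restriction to the register $R$. A
\emph{test} is a finite set of homogeneous linear inequalities, strict or not, with rational
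coefficients. An equation counts as two inequalities. A \emph{rule system} consists of an
\emph{initial test} and a nonempty finite set of \emph{rules}. Each rule has a test and a
register, called its \emph{head}. Norms are $\ell_1$-norms.

Consider a nonempty, finite or infinite sequence of \emph{actions} $(r_t,a_t)$,
$t=0,1,\dots$, where $r_t$ is a rule and $a_t$ is a value for its head. Let $\nu_t(R)=a_{t'}$
for the least $t'\geq t$ such that $r_{t'}$ has head $R$. If there is no such $t'$, let
$\nu_t(R)=0$. The sequence is a \emph{schedule} if $\sum_t\|a_t\|<\infty$, the valuation
$\nu_0$ passes the initial test, and each $\nu_t$ passes the test of $r_t$.

A \emph{cover} is a set $K$ of valuations with entries in $[-1,1]$ that has two properties.
Firstly, some member of $K$ passes the initial test. Secondly, for all $\nu\in K$ and all
registers $R$,
\begin{equation}\label{eq:cover}
\textstyle\nu(R)=\sum_m\mu_m\,\nu^m(R)
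\end{equation}
for a countable, possibly empty family with $\mu_m>0$ and $\sum_m\mu_m\leq1$, in which each
$\nu^m\in K$ passes the test of some rule with head $R$.

\begin{lemma}\label{lem:rules}
From a rule system one can compute a guard system with an exit $\go$ such that:
\begin{enumerate}
\item[(a)] a schedule yields a proper guarded chain with $h_\go(s_0)=\frac12$, which is finite
if the schedule is finite;
\item[(b)] a guarded chain with $h_\go(s_0)>0$ yields a cover.
\end{enumerate}
If all inequalities in the tests are strict, then so are all inequalities in the guards.
\end{lemma}

\begin{proof}
The exits are $\go$ and the triples $(r,\xi,+)$ and $(r,\xi,-)$, where $r$ is a rule and $\xi$
is a variable of its head. For $h\in\mathbb R^I$ define a valuation by
\[
\textstyle\val(h)(\xi)=\sum_r\big(h_{(r,\xi,+)}-h_{(r,\xi,-)}\big),
\]
summing over the rules whose head contains $\xi$. The guard of $(r,\xi,\pm)$ says that
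$\val(h)$ passes the test of $r$. The guard of $\go$ says that $\val(h)$ passes the initial
test.

(a) The difference $\Delta_t=\nu_t-\nu_{t+1}$ vanishes outside the head of $r_t$. Moreover,
$\sum_t\|\Delta_t\|\leq2\sum_t\|a_t\|<\infty$, and $\nu_t$ tends to $0$ (or equals $0$ after
the last action). Define $m_t\in\mathbb R^I$ by
\[
m_t(r_t,\xi,\pm)=2^{-t}+\max\{0,\pm\Delta_t(\xi)\}
\]
for the variables $\xi$ in the head of $r_t$, and let all other entries be $0$. Then
$\val(m_t)=\Delta_t$, and $W_t=\sum_{t'\geq t}\|m_{t'}\|$ is finite.

Take an inner state $t$ for each action. It moves to exit $i$ with probability $m_t(i)/W_t$ and
to $t+1$ with probability $W_{t+1}/W_t$. The latter is $0$ for the last action of a finite
schedule. Then $h(t)=\sum_{t'\geq t}m_{t'}/W_t$. This is a distribution with at least two
positive entries, and $\val(h(t))=\nu_t/W_t$. Tests are homogeneous, so $h(t)$ satisfies the
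guards of all exits to which $t$ has a transition. Finally, let a new initial state $s_0$ move
to $\go$ and to state $0$ with probability $\frac12$ each. Then $\val(h(s_0))=\nu_0/(2W_0)$
passes the initial test.

(b) Let $K=\{\val(h(s))\mid s\text{ inner}\}$. Some inner state has a transition to $\go$, so
its valuation passes the initial test. Fix an inner state $s$ and a register $R$. Let $I_R$ be
the set of exits $(r,\xi,\pm)$ with $\xi\in R$, and let $S_R$ be the set of inner states with a
transition into $I_R$. Let $\mu_t$ be the probability that $t$ is the first state of $S_R$ on a
run from $s$. Every run that reaches $I_R$ visits $S_R$ first. Hence
$h_i(s)=\sum_{t\in S_R}\mu_th_i(t)$ for $i\in I_R$. For each $t\in S_R$, the valuation
$\val(h(t))$ passes the test of a rule with head $R$. Dropping the terms with $\mu_t=0$ gives
\eqref{eq:cover}. \qed
\end{proof}

\subsection{Proof of Proposition~\ref{prop:machine}}\label{app:machine}

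We identify $y\in\mathbb R^3$ with the linear functional on polynomials of degree at most two
whose values $y[1],y[X],y[X^2]$ are the entries of $y$. Let $\delta_n=(1,n,n^2)$, so that
$\delta_n[g]=g(n)$. For an affine polynomial $u$, define $u_*y$ by $(u_*y)[g]=y[g\circ u]$.
This is linear in $y$, and $u_*\delta_k=\delta_{u(k)}$. Put $g_n=(X-n)(X-n-1)$ and
$\lambda=\frac1{30}$.

The rule system of a machine has registers $R_q=(x_q,z_q)\in\mathbb R^3\times\mathbb R$ for
$q\in Q$, and $y_0,y_1\in\mathbb R^3$. The initial test is $x_{q_0}[1]>0$ and
$x_{q_0}=x_{q_0}[1]\,\delta_{n_0}$. This is the only place where $n_0$ occurs. The rules are as
follows.
\begin{description}
\item[step,] for each instruction $(q,u,v,q')$. The head is $R_q$, and the test is
\[
y_0[1]>0,\qquad x_q=u_*y_0,\qquad x_{q'}=\lambda\,v_*y_0,\qquad z_q>0,
\]
together with $z_{q'}=2z_q$ if $q\notin\Qa$.
\item[halt,] for each $q\in\Qh$. The head is $R_q$, and the test is empty.
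\item[zero,] for $j\in\{0,1\}$. The head is $y_j$, and the test is $y_j[1]\geq0$ and
$y_j=y_j[1]\,\delta_0$.
\item[dec,] for $j\in\{0,1\}$. The head is $y_j$, and the test is
\[
y_j[X]\geq0,\qquad y_j[g_0]\geq0,\qquad y_{1-j}=(X-1)_*y_j.
\]
\end{description}

\begin{lemma}\label{lem:schedule}
A successful computation yields a schedule, which is finite if the computation is finite.
\end{lemma}

\begin{proof}
Let the computation be $(q_0,n_0),(q_1,n_1),\dots$, and suppose that step $l$ uses its
instruction with the parameter $k_l\leq n_l$. Let $l^+$ be the least $l'\geq l$ with
$q_{l'}\in\Qa\cup\Qh$. Put $\zeta_l=2^{l-l^+}\lambda^{l^+}\leq\lambda^l$.

The schedule has one block for each configuration. Block $l$ starts with the value
$(\lambda^l\delta_{n_l},\zeta_l)$ for $R_{q_l}$. If $q_l\in\Qh$, this action uses \textbf{halt}
and ends the schedule. Otherwise it uses the \textbf{step} rule of the instruction, and it is
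followed by one action for each $j=0,\dots,k_l$. That action has head $y_{j\bmod2}$ and value
$\lambda^l\delta_{k_l-j}$. It uses \textbf{dec} if $j<k_l$ and \textbf{zero} if $j=k_l$.

At the \textbf{step} action of block $l$, the register $y_0$ holds $\lambda^l\delta_{k_l}$.
Since $q_{l+1}\neq q_l$, the register $R_{q_{l+1}}$ holds
$(\lambda^{l+1}\delta_{n_{l+1}},\zeta_{l+1})$. If $q_l\notin\Qa$, then $(l+1)^+=l^+$ and so
$\zeta_{l+1}=2\zeta_l$. Thus the test is passed. At a \textbf{dec} action with value
$\lambda^l\delta_k$, the other $y$-register holds $\lambda^l\delta_{k-1}$, and $g_0(k)\geq0$.
The tests of \textbf{zero} and the initial test are clearly passed.

Finally, $n_l+1\leq3^l(n_0+1)$. Block $l$ has at most $2(n_l+1)$ actions, each with a value of
norm at most $2\lambda^l(n_l+1)^2$. The norms are summable because $27\lambda<1$. \qed
\end{proof}

\begin{lemma}\label{lem:cover}
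If there is a cover $K$, then the machine has a successful computation.
\end{lemma}

\begin{proof}
\emph{Step 1: every valuation in $K$ has $y_j[X]\geq0$ and $y_j[g_n]\geq0$ for all $j\in\{0,1\}$
and $n\in\N$.} We use induction on $n$. By \eqref{eq:cover}, it suffices to consider valuations
in $K$ that pass \textbf{zero} or \textbf{dec} with head $y_j$. For \textbf{zero} we have
$y_j[X]=0$ and $y_j[g_n]=y_j[1]\,n(n+1)\geq0$. For \textbf{dec}, the inequalities for $X$ and
$g_0$ are part of the test. Further, $g_{n+1}=g_n\circ(X-1)$ gives
$y_j[g_{n+1}]=y_{1-j}[g_n]$, which is nonnegative by the induction hypothesis.

\emph{Step 2: let a valuation in $K$ have $w:=y_0[1]>0$, and let $c\in\mathbb R$. Then
$y_0[(X-c)^2]\geq0$, and equality implies $c\in\N$ and $y_0=w\delta_c$.} Put
$\beta=y_0[X]/w\geq0$ and $n=\lfloor\beta\rfloor$. Expanding both sides shows that
\[
y_0[(X-c)^2]=y_0[g_n]+w(\beta-n)(n+1-\beta)+w(\beta-c)^2.
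\]
All three terms are nonnegative. If they vanish, then $c=\beta=n$ and $y_0=(w,wn,wn^2)$.

\emph{Step 3: simulating an instruction.} Say that $\nu\in K$ \emph{stores} $(q,n)$ if its
value of $x_q$ is $w\delta_n$ for some $w>0$. Suppose that this holds and $q\notin\Qh$. Apply
\eqref{eq:cover} to $R_q$. The family is nonempty since $w>0$. Each $\nu^m$ passes the test of
an instruction $(q,u_m,v_m,q_m')$. Write $y^m$ for its value of $y_0$. Then
\[
\textstyle0=w\,\delta_n[(X-n)^2]=\sum_m\mu_m\,y^m[(u_m-n)^2].
\]
Here $(u_m-n)^2$ is a positive multiple of $(X-c_m)^2$, where $c_m$ is the real number with
$u_m(c_m)=n$. By Step~2, all terms are nonnegative, and hence zero. So $c_m\in\N$, and $y^m$ is
a positive multiple of $\delta_{c_m}$. Therefore $(q,n)\to(q'_m,v_m(c_m))$ is a step of the
machine, and $\nu^m$ stores its target.

All $\nu^m$ have $z_q>0$, so $\nu(z_q)>0$. Since $\sum_m\mu_m\leq1$, we can choose $m$ with
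$\nu^m(z_q)\geq\nu(z_q)$. If $q\notin\Qa$, this gives $\nu^m(z_{q'_m})\geq2\nu(z_q)$.

\emph{Step 4.} Some member of $K$ stores $(q_0,n_0)$. Iterating Step~3 produces a computation
that ends in $\Qh$ or is infinite. Suppose it is infinite and eventually avoids $\Qa$. From then
on, the positive $z$-value of the current control state at least doubles in each step. This is
impossible, as all entries are at most $1$. \qed
\end{proof}

It remains to make the exit distribution known in advance. Let $I$ be the set of exits of the
guard system given by Lemma~\ref{lem:rules}. Add an exit $\pad$ with the empty guard. In every
guard other than that of $\go$, replace each inequality $c_e\cdot h\rhd_e0$ by
$c_e\cdot h+h_\pad\rhd_e0$. Add the inequality $-h_\pad\geq0$ to the guard of $\go$. Put
$\varepsilon=1/(2|I|)$, and let $p_\pad=\frac12$ and $p_i=\varepsilon$ for $i\in I$.

(a) Lemmas~\ref{lem:schedule} and~\ref{lem:rules} give a proper guarded chain for the old system
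with $h_\go(s_0)=\frac12$. In particular, $h_i(s_0)\leq\frac12$ for all $i\in I$. Its states have
$h_\pad=0$, so they respect the new guards. Add a new initial state that moves to $s_0$ with
probability $2\varepsilon$, to $\pad$ with probability $\frac12$, and to each $i\in I$ with
probability $\varepsilon-2\varepsilon h_i(s_0)$. These probabilities sum to $1$, and the exit
distribution of the new state is $p$. It has no transition to $\go$. It satisfies all other
guards, because $|c_{e,i}|\leq\frac14$ gives $c_e\cdot p+p_\pad\geq-\frac18+\frac12>0$.

(b) If $h_\go(s_0)>0$, then some inner state $s$ has a transition to $\go$. Its guard gives
$h_\pad(s)=0$, so $\pad$ is unreachable from $s$. The part of the chain reachable from $s$,
together with the exits in $I$, is thus a guarded chain for the old system with $h_\go(s)>0$. Now
apply Lemmas~\ref{lem:rules} and~\ref{lem:cover}. \qed

\subsection{Proof of Proposition~\ref{prop:strict}}\label{app:strict}

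Let the automaton have $n$ states, and put $g=f-\frac12\mathbf 1$. The automaton is nonempty iff
$\pi T_wg>0$ for some word $w$. Take two registers $(x_j,z_j)\in\mathbb R^n\times\mathbb R$ for
$j\in\{0,1\}$. The initial test is $\pi x_0>0$. Register $j$ is the head of a rule with the test
$x_j<\frac12T_\sigma x_{1-j}$ for each letter $\sigma$. It is also the head of a final rule with
the test $z_j>0$ and $x_j<z_jg$. Inequalities between vectors are strict in every component. By
Lemma~\ref{lem:rules}, it suffices to give a finite schedule if the automaton is nonempty, and to
exclude a cover if it is empty.

Let $w=\sigma_0\cdots\sigma_{k-1}$ satisfy $\pi T_wg>0$, and choose $0<\eta<2^{-k}\pi T_wg$. For
$t=0,\dots,k$, action $t$ gives register $t\bmod2$ the value
\[
\big(2^{t-k}\,T_{\sigma_t}\cdots T_{\sigma_{k-1}}g-\eta\mathbf 1,\ 1\big).
\]
It uses the rule of $\sigma_t$ if $t<k$, and the final rule if $t=k$. Since
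$T_\sigma\mathbf 1=\mathbf 1$, the letter rules hold with margin $\eta/2$ and the final rule with
margin $\eta$. The initial test holds by the choice of $\eta$.

Conversely, suppose that $\pi T_wg\leq0$ for all $w$, and let $K$ be a cover. Let $\beta$ be the
supremum of $0$ and all numbers $\pi T_wx_j$, taken over all words $w$, both $j$, and all
valuations in $K$. Then $\beta\leq1$. The vectors $\pi T_w$ are nonnegative. So a valuation in $K$
that passes a rule for register $j$ has $\pi T_wx_j\leq\beta/2$ for all $w$. By \eqref{eq:cover},
$\beta\leq\beta/2$. Hence $\beta=0$, and no member of $K$ passes the initial test, a
contradiction. \qed

\subsection{Proof of Theorem~\ref{thm:g}(a)}\label{app:ga}

For a proposition $x$ and a formula $\psi$, put
\[
\mathit{Try}(x,\psi):=\G{>0}\neg x\wedge\F{=1}(x\vee\psi).
\]
This formula implies $\F{>0}\psi$. For $0<\eta<1$, an \emph{$x$-ladder with leak $\eta$} to a state
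$s$ consists of states $u_0,v_0,u_1,v_1,\dots$. Each $u_n$ is labelled $\{x\}$ and moves to $v_n$.
Each $v_n$ has the empty label. It moves to $s$ with probability $\eta2^{-n-1}$ and to $u_{n+1}$
otherwise. From each of its states, the ladder is followed forever with probability at least
$1-\eta$. If $s\models\psi\wedge\G{>0}\neg x$, then every $v_n$ satisfies $\mathit{Try}(x,\psi)$.

Let $\psi$ be in $\F1,\G q,\vee$, and let $x$ be fresh. If $\G{>0}\F{=1}\mathit{Try}(x,\psi)$ is
satisfiable, then some state of its model satisfies $\psi$. Conversely, take a model of $\psi$ in
which $x$ never holds, and attach an $x$-ladder with leak $\frac12$ to its initial state. Then $u_0$
satisfies $\G{>0}\F{=1}\mathit{Try}(x,\psi)$. Now apply Theorem~\ref{thm:disj}. \qed

\subsection{Proof of Theorem~\ref{thm:g}(b)}\label{app:gb}

Take the guard system and the distribution $p$ of Proposition~\ref{prop:machine}, and a fresh
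proposition $f$. In this subsection, put
\begin{align*}
\kappa_i&:=d_i\wedge\bigwedge_{e\in E}\F{\geq(1+\alpha_{e,i})/2}\,b_e,\\
\gamma_i&:=\G{>0}(\neg f\wedge\neg d_i)\wedge
 \bigwedge_{e\in C_i}\G{\rhd_e1/4}(\neg f\wedge\neg b_e),\\
\chi_i&:=\neg f\wedge\F{\geq1/2}\,d_i\wedge
 \bigwedge_{j\neq i}(\neg d_j\wedge\F{=1}\gamma_j),\\
\theta&:=\F{\geq1/2}\,f\wedge
 \bigwedge_{i\in I}\big(\G{\geq p_i/2}\,\chi_i\wedge\F{\geq(1+p_i)/2}\,\kappa_i\big).
\end{align*}
We show that $\G{=1}\F{>0}\theta$, which lies in $\G1(\F q,\G q)$, is satisfiable iff the machine
has a successful computation.

\paragraph{From a computation to a model.}
Take a proper guarded chain with $h(s_0)=p$, and build $M^+$ as in Lemma~\ref{lem:complete}. Add a
state $s_f$ that satisfies all propositions and moves to $s_0$. Replace each absorbing state $[i,B]$
by an infinite path $t_2,t_3,\dots$ of states labelled $\{d_i\}$. Here $t_n$ moves to $s_f$ with
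probability $1/n^2$ and to $t_{n+1}$ otherwise. From $t_2$, the path is followed forever with
probability $\prod_{n\geq2}(1-1/n^2)=\frac12$. From later states this probability is larger. The
state $s_0$ is reachable from every state, so it suffices to show $s_0\models\theta$.

Every inner state reaches $s_f$ with probability $\frac12$. Both $s_f$ and exit $i$ satisfy
$\kappa_i$. So $\kappa_i$ is reached from $s_0$ with probability at least
$p_i+(1-p_i)/2=(1+p_i)/2$. For inner $s$, equation \eqref{eq:alpha} gives
\[
\textstyle\pr_s(\G{}(\neg f\wedge\neg b_e))=\frac14+\frac12\,c_e\cdot h(s).
\]
Since also $h_j(s)<1$, every inner state with a transition to $j$ satisfies $\gamma_j$. So do all
states on the infinite paths of the exits other than $j$. Consequently, $\chi_i$ holds at all inner
states, at exit $i$, at the states $(i,B)$, and on the infinite paths of $i$. The runs from $s_0$ that
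take exit $i$ and avoid $s_f$ have probability $p_i/2$. Thus $s_0\models\theta$.

\paragraph{From a model to a computation.}
Some state of the model satisfies $\theta$. Call it $s_0$, and let $A_i$ be the event $\G{}\chi_i$. On
a run in $A_i$, every state reaches $d_i$ with probability at least $\frac12$. By L\'evy's zero-one
law, almost every such run visits $d_i$ infinitely often. Since $A_j$ excludes $d_i$ for $j\neq i$, the
events $\F{}f$ and $A_i$, $i\in I$, are pairwise disjoint up to null sets. Their lower bounds in
$\theta$ sum to $1$. Hence $\pr_{s_0}(A_i)=p_i/2$, and
\begin{equation}\label{eq:partition}
\text{almost every run from $s_0$ that avoids $f$ lies in some $A_i$.}
\end{equation}
The event $\F{}\kappa_i$ is disjoint from $\bigcup_{j\neq i}A_j$, which has probability $(1-p_i)/2$. Its
own probability is at least $(1+p_i)/2$. So almost every run from $s_0$ in $A_i$ visits $\kappa_i$.

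Put $J(s)=\{i\mid\pr_s(A_i)>0\}$, and call $s$ \emph{open} if $|J(s)|\geq2$. The state $s_0$ is open. An
open state satisfies two different formulae $\chi_i$. It therefore satisfies $\neg f$, all $\neg d_j$, and
all $\F{=1}\gamma_j$. On almost every run in $A_i$, all states $t$ have $i\in J(t)$. A state satisfying
$\kappa_i$ is not open. We conclude:
\begin{quote}
$(*)$ Almost every run from $s_0$ in $A_i$ has a first non-open state $t$. This state has $J(t)=\{i\}$,
and the run visits $\kappa_i$ at $t$ or later.
\end{quote}

Define a new chain on the states reachable from $s_0$ along paths of open states. Redirect a transition to
a non-open state $t$ to exit $i$ if $J(t)=\{i\}$. If $J(t)=\emptyset$, redirect it to an additional
absorbing inner state. Let $h$ denote the exit probabilities of this chain. By $(*)$,
$h_i(s_0)\geq p_i/2>0$. By Proposition~\ref{prop:machine}(b), it remains to show that the chain is guarded.

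Let $s$ be an open state of the new chain with a transition to exit $i$. In the model, fix a path $\rho$ of
open states from $s_0$ to $s$, and a successor $t$ of $s$ with $J(t)=\{i\}$. Suppose that
$s\not\models\gamma_i$. Then $t\models\F{=1}\gamma_i$. Since $\pr_t(A_i)>0$, some path from $t$ avoids $f$
and ends in a state satisfying $\gamma_i$. From there, both $f$ and $d_i$ are avoided forever with positive
probability. So, with positive probability, a run starts with $\rho$ and $t$, avoids $f$, and visits $d_i$
only finitely often. By \eqref{eq:partition}, almost all these runs lie in some $A_j$ with $j\neq i$. This
contradicts $J(t)=\{i\}$. Hence $s\models\gamma_i$.

Now let $e\in C_i$. Apply \eqref{eq:partition} and $(*)$ to the runs that start with $\rho$. Almost every
run from $s$ that avoids $f$ has, for some $j$, a first non-open state $t'$ with $J(t')=\{j\}$, and it visits
$\kappa_j$ at $t'$ or later. The first non-open state is of this kind with probability $h_j(s)$. From a state
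satisfying $\kappa_j$, the proposition $b_e$ is avoided with probability at most $(1-\alpha_{e,j})/2$. As
$\sum_jh_j(s)\leq1$,
\[
\textstyle\pr_s(\G{}(\neg f\wedge\neg b_e))\leq\sum_jh_j(s)\,\frac{1-\alpha_{e,j}}2
\leq\frac14+\frac12\,c_e\cdot h(s).
\]
Together with $s\models\gamma_i$, this yields $c_e\cdot h(s)\rhd_e0$. \qed

\subsection{Proof of Theorem~\ref{thm:g}(c)}\label{app:gc}

Take the guard system of Proposition~\ref{prop:strict} and fresh propositions $a,x_1,x_2$. Let $d$ abbreviate
$\bigvee_id_i$, and let $\neg d$ stand for $\bigwedge_i\neg d_i$. In this subsection, put
\begin{align*}
\kappa_i&:=\G{>0}(\neg a\wedge\neg d_{\neq i})\wedge
 \bigwedge_{e\in E}\big(\F{=1}(b_e\vee b'_e)\wedge\G{\geq\alpha_{e,i}}\neg b'_e\big),\\
\gamma_i&:=a\wedge\bigwedge_{e\in C_i}\G{>1/2}\neg b_e,\\
\sigma&:=\neg d\wedge\F{=1}d\wedge\G{>0}\neg d_{\neq\go},\\
\theta&:=\bigwedge_{i\in I}(\neg d_i\vee\kappa_i)\ \wedge\
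 \Big(d\vee\G{>0}\neg d\vee\bigwedge_{i\in I}\F{=1}(\gamma_i\vee d_{\neq i})\Big)\\
&\qquad\wedge\ \F{=1}\big(\mathit{Try}(x_1,\sigma)\vee\mathit{Try}(x_2,\sigma)\big).
\end{align*}
We show that $\G{=1}\theta$, which lies in $\G1(\F1,\G q,\vee)$, is satisfiable iff the automaton is nonempty.

\paragraph{From a word to a model.}
Take a finite proper guarded chain with $h_\go(s_0)>0$. The chain is finite and the guards are strict. So
there is $0<\eta\leq\frac14$ such that
\[
\textstyle(1-\eta)\big(\frac12+c_e\cdot h(s)-\eta\big)>\frac12
\]
whenever an inner state $s$ has a transition to an exit $i$ and $e\in C_i$.

Label the inner states by $\{a\}$ and exit $i$ by $\{d_i\}$. Exit $i$ moves to a state $(i,B)$, where $B$
contains each $e\in E$ independently with probability $\alpha_{e,i}+\eta$. This state is labelled by $b_e$ for
$e\in B$ and by $b'_e$ for $e\notin B$. With probability $\frac12$ each, it moves to the first state of an
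$x_1$-ladder and of an $x_2$-ladder. Both ladders have leak $\eta$ to $s_0$.

Exit $i$ satisfies $\kappa_i$, because $(\alpha_{e,i}+\eta)(1-\eta)\geq\alpha_{e,i}$. This gives the first
conjunct of $\theta$ at all states. For inner $s$, equation \eqref{eq:alpha} gives
\[
\textstyle\pr_s(\G{}\neg b_e)\geq(1-\eta)\big(\frac12+c_e\cdot h(s)-\eta\big).
\]
So every inner state with a transition to $i$ satisfies $\gamma_i$. Hence all inner states satisfy
$\F{=1}(\gamma_i\vee d_{\neq i})$. The exits satisfy $d$, and all remaining states satisfy $\G{>0}\neg d$. This
gives the second conjunct. Finally, $s_0$ satisfies $\sigma$. It also satisfies $\G{>0}\neg x_l$ for $l=1,2$,
thanks to the other ladder. So the states $v_n$ of the $x_l$-ladder satisfy $\mathit{Try}(x_l,\sigma)$. From every
state, such a state is reached almost surely.

\paragraph{From a model to a word.}
All reachable states satisfy $\theta$. By the third conjunct, one of them satisfies $\sigma$. Call it $s_0$. As
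inner states, take those reachable from $s_0$ along paths on which $d$ never holds. A reachable state labelled
$d_i$ satisfies $\kappa_i$, so it carries no other $d_j$. Redirect the transitions into such states to exit $i$.

Every inner state $s$ satisfies $\F{=1}d$, so $h(s)$ is a distribution. Moreover, $\sigma$ gives $h_\go(s_0)>0$. By
\eqref{eq:elimF}, $\kappa_j$ implies $\F{\geq\alpha_{e,j}}b_e$. Hence
$\pr_s(\G{}\neg b_e)\leq\frac12+c_e\cdot h(s)$ by \eqref{eq:alpha}.

Let an inner state $s$ have a successor labelled $d_i$. The state $s$ violates both $d$ and $\G{>0}\neg d$, so it
satisfies $\F{=1}(\gamma_i\vee d_{\neq i})$. The successor violates this formula, by the first conjunct of
$\kappa_i$. Therefore $s\models\gamma_i$, and so $c_e\cdot h(s)>0$ for all $e\in C_i$. The chain is guarded, and by
Proposition~\ref{prop:strict} the automaton is nonempty. \qed

\end{document}
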